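\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Information disclosure for sequences\\ of independent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender who knows strings $x,y,z$ sends messages to two receivers over open channels. Vereshchagin showed for two such networks that messages of minimal Kolmogorov complexity may have to disclose more information than longer messages do. We determine how far this result extends to the case where $(x,y,z)$ is a random sequence of $k$ independent identically distributed triples of letters.

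In the first network both receivers know $x$, and they need $y$ and $z$, respectively. If the letters of $x$ have $n$ bits and the other letters have $O(n)$ bits, then with high probability some nearly shortest messages disclose at most $k\max\{n-\log k,0\}+O(k+\log n)$ bits about $x$. For a fixed finite source, $O(\log k)$ bits suffice. Our main result is that the first bound is tight: for every $n$ there is one source on which it is attained for all $k$. Thus the effect always disappears, but it may last for exponentially many observations.

In the second network one receiver knows $x$ and needs $y$, and the other knows $y$ and needs $z$. For every fixed finite source we find the minimal disclosure of nearly shortest messages with accuracy $o(k)$. For some sources the effect never disappears.
\end{abstract}

\section{Introduction}\label{s1}

Suppose that a sender holds three strings $x,y,z$ and is connected by open channels to two receivers. Each receiver knows one of the strings and has to learn another one. The sender transmits a message $p$ to the first receiver and a message $q$ to the second, and an eavesdropper reads both. We would like the Kolmogorov complexities $C(p)$ and $C(q)$ to be small. We would also like to keep small the \emph{total disclosure} $C(p,q)$ and the \emph{private disclosure} $I(p,q:x)$.

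Transmission of individual strings in networks was studied in~\cite{bglvz,muchnik,shen}, and secrecy of such transmission in~\cite{much,romzim}. Vereshchagin~\cite{ver} asked whether the complexities of the messages and the disclosure can be minimized at the same time. For several networks he derived a positive answer from Muchnik's theorem~\cite{muchnik}. His main results are negative answers for the following two networks, for which we keep his labels:
\begin{itemize}
\item[(e)] both receivers know $x$; the first needs $y$ and the second needs $z$;
\item[(f)] the first receiver knows $x$ and needs $y$; the second knows $y$ and needs $z$.
\end{itemize}
For each network he constructed strings $x,y,z$ for which the disclosure of all nearly shortest messages exceeds the minimal possible disclosure by a constant fraction of the length of the strings. We call this excess the \emph{gap}.

The strings in~\cite{ver} are produced by a game against an enumeration of all short programs. It is natural to ask whether they can be replaced by the standard data of information theory, a sequence of $k$ independent observations $(x_i,y_i,z_i)$ from one distribution. This is also a direct sum question. If one observation has a large gap, do $k$ observations have a gap $k$ times larger, or does it help to encode them together?

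Our answers are as follows. They hold for all sufficiently random sequences, in a sense made precise in Sections~\ref{s3} and~\ref{s4}.
\begin{itemize}
\item In the network (e) the gap is at most the complexity of the multiset $\{x_1,\dots,x_k\}$, with logarithmic accuracy (Theorem~\ref{th-upper}). The protocol simply sorts the observations. So for a fixed finite source the gap is $O(\log k)$, and no such source can replace the strings of~\cite{ver}.

\item This protocol is optimal in the worst case, up to $O(k+\log n)$ bits. For every $n$ there is a source in which $x_i$ has $n$ bits and $y_i,z_i$ have $O(n)$ bits, and for which the gap is
$$
k\max\{n-\log k,\,0\}\pm O(k+\log n)
$$
for every $k$ (Theorem~\ref{th-lower}). For $k=2^{n/2}$, say, this is still a constant fraction of the total length. Each doubling of $k$ hides one more bit of each $x_i$, up to the error term. This is the main result of the paper.

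\item In the network (f), for every fixed finite source $(X,Y,Z)$, the minimal private disclosure of messages that are shortest up to $o(k)$ is $kB+o(k)$. Here $B$ is given by a finite optimization problem of information bottleneck type (Theorem~\ref{th-f}). For a simple erasure source the gap is $k/2+o(k)$. So in this network the negative results of~\cite{ver} do extend to independent observations.
\end{itemize}

The main lower bound rests on a statement about tensor products of bipartite graphs (Lemma~\ref{l-rigid}). We choose $2^n$ random graphs and show that if two products of $k$ of them are close to isomorphic, then almost every factor of one product occurs in the other. Closeness is measured by conditional entropies, as in the work of Matveev and Portegies~\cite{matpor}. The bound is linear, with a constant that does not depend on $k$ for $k\le2^n$. Exact uniqueness of factorization is a classical subject~\cite{mckenzie}, and recovery of a product after deletion of a small fraction of edges was studied in~\cite{bradav}. In our situation the two products may share only an exponentially small fraction of their edges.

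Section~\ref{s2} collects the tools. Section~\ref{s3} contains the definitions and recalls the results of~\cite{ver}. The theorems are stated and proved in Section~\ref{s4}.

\section{Preliminaries}\label{s2}

Finite objects are identified with binary strings in a computable way. Logarithms are binary, $O(\log N)$ means $O(\log(N+2))$, and $[k]=\{1,\dots,k\}$. The symmetric difference of sets is denoted by $\oplus$.

We write $C(u|v)$ for plain Kolmogorov complexity and put $I(u:v)=C(v)-C(v|u)$. We freely use the chain rule and the commutativity of information, which hold with accuracy logarithmic in the complexities involved~\cite{SUV}.

All random variables take finitely many values. For random variables, $H$ and $I$ denote Shannon entropy and mutual information. We need the following known facts.
\begin{itemize}
\item For all random variables $V,W,W'$,
\begin{equation}\label{eq-common}
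H(V)\le H(V|W)+H(V|W')+I(W:W').
\end{equation}

\item \textbf{Copies.} Given random variables $V,W$, one can add to the probability space a variable $V'$ such that $(V',W)$ is distributed as $(V,W)$, and $V'$ is independent of all earlier variables given $W$. We call $V'$ a \emph{copy of $V$ over $W$}. This device is familiar from the work of Zhang and Yeung~\cite{zy}.

\item \textbf{Chernoff bound.} A sum of independent random variables with values in $[0,R]$ and with total mean at most $M$ exceeds $2M$ with probability at most $e^{-M/(3R)}$.

\item \textbf{Linearity test}~\cite{blr,bchks}. Let $f$ map subsets of $[k]$ to $\mathbb F_2$. Let $\rho$ be the fraction of pairs $S,T$ with $f(S)+f(T)\ne f(S\oplus T)$. Then there is a set $T_0$ such that $f(S)=|S\cap T_0|\bmod 2$ for all but a fraction at most $\rho$ of the sets $S$.

\item \textbf{Counting by types}~\cite{ck}. Let $u,v$ be sequences of length $k$ over fixed finite alphabets, and let $\hat H(u|v)$ be the conditional entropy of their joint empirical distribution. Then there are $2^{k\hat H(u|v)+O(\log k)}$ sequences $u'$ such that $(u',v)$ has the same empirical distribution as $(u,v)$. In particular,
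\begin{equation}\label{eq-types}
C(u|v)\le k\hat H(u|v)+O(\log k).
\end{equation}
\end{itemize}

We pass from strings to random variables by the typization method of~\cite{hrsv}. For a tuple $s$ and a set of indices $A$, let $s_A$ be the corresponding subtuple.

\begin{lemma}\label{l-typ}
Let $s$ be a tuple of at most five strings with $C(s)\le N$. Assume that $s$ belongs to a set $\Omega$ enumerated by a program of length $r$. Then there is a random tuple $V$ with values in $\Omega$ such that $H(V_A)=C(s_A)+O(r+\log N)$ for all $A$.
\end{lemma}
\begin{proof}
Let $V$ be uniform on the set of all $t\in\Omega$ with $C(t_A|t_B)\le C(s_A|s_B)$ for all $A,B$. This set is finite, contains $s$, and can be enumerated given $O(r+\log N)$ bits. Hence $H(V)\ge C(s)-O(r+\log N)$. By counting, $H(V_A|V_B)\le C(s_A|s_B)+1$. With $B=\emptyset$ this gives the upper bound for $H(V_A)$. The lower bound follows from $H(V_A)=H(V)-H(V|V_A)$ and the chain rule.
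\end{proof}

\section{Transmission of samples: definitions and previous results}\label{s3}

\subsection{Main definitions}

\begin{definition}
Following~\cite{ver}, we call $(p,q)$ an \emph{$\eps$ information transmission} in the network (e) if
$$
C(p|x,y,z),\quad C(q|x,y,z),\quad C(y|p,x),\quad C(z|q,x)
$$
are all less than $\eps$. We call it an \emph{$\eps$-shortest transmission} if, in addition,
$$
C(p)<C(y|x)+\eps,\qquad C(q)<C(z|x)+\eps.
$$
For the network (f), replace $C(z|q,x)$ by $C(z|q,y)$ and $C(z|x)$ by $C(z|y)$.
\end{definition}

\begin{definition}
A \emph{sample of size $k$} is a triple $s=(x,y,z)$ of sequences of $k$ strings each. These strings are called \emph{letters}, and the triples $(x_i,y_i,z_i)$ are called \emph{observations}. The \emph{type} $\tau$ of $s$ is the multiset of its observations. Types of other tuples of sequences are defined in the same way. A sample is \emph{$\eps$-shuffled} if
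$$
C(s|\tau)\ge\log N_\tau-\eps,
$$
where $N_\tau$ is the number of samples of type $\tau$.
\end{definition}

A \emph{source} is a probability distribution on a finite set of triples of letters. When observations are drawn independently from a source, all samples of one type are equally probable. Hence the sample is $\eps$-shuffled with probability at least $1-2^{1-\eps}$.

\begin{definition}
Fix a source $(X,Y,Z)$. A sequence of samples $s_k$ of sizes $k=1,2,\dots$ over its alphabet is \emph{typical} if the empirical distribution of $s_k$ tends to that of $(X,Y,Z)$ and $C(s_k)=kH(X,Y,Z)+o(k)$.
\end{definition}

The prefixes of an infinite sequence of independent observations are almost surely typical. Indeed, their empirical distributions converge, and all but finitely many of them are $(2\log k)$-shuffled by the Borel--Cantelli lemma. For typical samples, \eqref{eq-types} and the chain rule give $C(y|x)=kH(Y|X)+o(k)$, and likewise for all other complexities formed from $x,y,z$.

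\subsection{The minimal values and the gap}

Let $N$ bound the lengths of $x,y,z$. With accuracy $O(\log N)$, the minima of the four quantities over all $O(\log N)$ information transmissions are as follows~\cite{ver}.
\begin{center}
\begin{tabular}{c|cccc}
 & $C(p)$ & $C(q)$ & $C(p,q)$ & $I(p,q:x)$\\ \hline
(e) & $C(y|x)$ & $C(z|x)$ & $C(y,z|x)$ & $0$\\
(f) & $C(y|x)$ & $C(z|y)$ & $\max\{C(y,z|x),C(z|y)\}$ & $\max\{0,C(z|y)-C(y,z|x)\}$
\end{tabular}
\end{center}
Theorems 3, 4, 6 and 7 of~\cite{ver} treat the two networks and the two kinds of disclosure. In each case they give strings of length $O(\eps)$ for which all $(\eps-O(1))$-shortest transmissions exceed the minimal disclosure by about $\eps$.

In both networks, for every $\eps$ information transmission the pairs $(p,q)$ and $(y,z)$ can be obtained from each other given $x$ and $O(\eps)$ more bits. Therefore
\begin{equation}\label{eq-total}
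C(p,q)=C(y,z|x)+I(p,q:x)+O(\eps+\log N).
\end{equation}
So the total and the private disclosure exceed their minima by the same amount, and we may speak of a single gap.

\section{Main results}\label{s4}

\subsection{The network (e): sorting}

Let $x^*$ be the sequence $x$ sorted in lexicographic order. It carries the same information as the multiset of the letters of $x$. Both receivers know the sorting permutation, so the sender may apply it before encoding.

\begin{theorem}\label{th-upper}
Let $(x,y,z)$ be an $\eps$-shuffled sample of size $k$ with letters of length at most $m$. Then for some $\delta=\eps+O(\log km)$ there is a $\delta$-shortest transmission in the network (e) with
$$
I(p,q:x)\le C(x^*)+\delta,\qquad C(p,q)\le C(y,z|x)+C(x^*)+\delta.
$$
\end{theorem}
\begin{proof}
We omit terms of order $O(\log km)$. Take the first permutation that sorts $x$, apply it to the whole sample, and denote the result by $(x^*,y^\circ,z^\circ)$. Let $\tau$ be the type of the sample. Let $N_1$ be the number of rearrangements of $x$, and $N_2$ the number of samples of type $\tau$ with first component $x^*$. Then
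$$
N_\tau=N_1N_2,\qquad C(x|x^*)\le\log N_1,\qquad C(y^\circ,z^\circ|\tau)\le\log N_2.
$$
The sample can be recovered from $x,y^\circ,z^\circ$, and $x^*$ can be recovered from $\tau$. Hence
$$
\log N_1+\log N_2-\eps\le C(x,y,z|\tau)\le\log N_2+C(x|x^*,y^\circ,z^\circ).
$$
Thus $C(x|x^*,y^\circ,z^\circ)\ge C(x|x^*)-\eps$. By commutativity of information, $C(t|x^*)\le C(t|x)+\eps$ when $t$ is $y^\circ$, $z^\circ$ or their pair. That is,
$$
C(y^\circ|x^*)\le C(y|x)+\eps,\quad
C(z^\circ|x^*)\le C(z|x)+\eps,\quad
C(y^\circ,z^\circ|x^*)\le C(y,z|x)+\eps.
$$

Let $p$ and $q$ be shortest programs for $y^\circ$ and $z^\circ$ relative to $x^*$, in each case the first one to halt. They can be found from $x^*,y^\circ,z^\circ$ and their own lengths. So they form a $\delta$-shortest transmission, and
$$
C(p,q)\le C(x^*,y^\circ,z^\circ)\le C(x^*)+C(y,z|x)+\eps.
$$
Since $C(p,q|x)\ge C(y,z|x)$, the bound for the private disclosure follows.
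\end{proof}

If the letters of $x$ have length $n$, then $x^*$ is one of $\binom{k+2^n-1}{k}\le\bigl(e(k+2^n)/k\bigr)^k$ sequences. Hence
\begin{equation}\label{eq-multiset}
C(x^*)\le k\max\{n-\log k,0\}+O(k+\log n).
\end{equation}
For a fixed alphabet we have $C(x^*)=O(\log k)$, which gives the following.

\begin{corollary}\label{cor}
Fix a source and draw $k$ independent observations from it. With probability at least $1-1/k$, the minima of $C(p)$, $C(q)$, $C(p,q)$ and $I(p,q:x)$ in the network (e) are attained simultaneously with accuracy $O(\log k)$. The constant depends on the source.
\end{corollary}

\subsection{The network (e): sorting is optimal}

For a set $E$ of triples, let $E^k$ be the set of samples of size $k$ whose observations all belong to $E$.

\begin{theorem}\label{th-lower}
There is an algorithm that, given $n\ge1$, constructs a nonempty set
$$
E\subset\{0,1\}^n\times\{0,1\}^m\times\{0,1\}^m,\qquad m=O(n),
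$$
with the following property. Let $k\ge1$ and $\eps\ge0$, and let $(x,y,z)\in E^k$ satisfy
\begin{equation}\label{eq-random}
C(x,y,z)\ge k\log|E|-\eps.
\end{equation}
(1) Every $\eps$-shortest transmission in the network (e) satisfies
\begin{align*}
I(p,q:x)&\ge k\max\{n-\log k,0\}-O(k+\eps+\log n),\\
C(p,q)&\ge C(y,z|x)+k\max\{n-\log k,0\}-O(k+\eps+\log n).
\end{align*}
(2) Some $(\eps+O(\log kn))$-shortest transmission attains both bounds with the same accuracy.

The constants do not depend on $n,k,\eps$.
\end{theorem}

Condition~\eqref{eq-random} holds with probability at least $1-2^{1-\eps}$ for independent observations uniformly distributed in $E$.

We view $E$ as a family of bipartite graphs: the letter $x_i$ names a graph, and $(y_i,z_i)$ is an edge of that graph. Then $(y,z)$ is an edge of a tensor product of $k$ graphs. Shortest messages are essentially new names for the two ends of this edge. If the messages do not distinguish $x$ from $x'$, then the new names provide an approximate isomorphism between the two products. The next two lemmas say that this forces $x$ and $x'$ to have almost the same letters. We prove them in Section~\ref{s-lemmas}. A graph is identified with its set of edges.

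\begin{lemma}\label{l-graphs}
There is a constant $\ell_0$ such that, given $n$ and $\ell\ge\max\{n,\ell_0\}$, one can compute bipartite graphs $G_a\subset\{0,1\}^{4\ell}\times\{0,1\}^{4\ell}$, for $a\in\{0,1\}^n$, with the following properties.
\begin{itemize}
\item[(G1)] Every vertex of $G_a$ has degree $2^{3\ell}$. Thus $G_a$ has $2^{7\ell}$ edges.
\item[(G2)] Two distinct vertices on the same side of $G_a$ have at most $2^{2\ell+1}$ common neighbors.
\item[(G3)] If $a\ne b$, and jointly distributed pairs $(Y,Z)$ and $(Y',Z')$ take values in $G_a$ and $G_b$, respectively, then
$$
H(Y',Z')\le 6\ell+1+H(Y'|Y)+H(Z'|Z).
$$
\end{itemize}
\end{lemma}

\begin{lemma}\label{l-rigid}
There is an absolute constant $c>0$ for which the following holds. Let the graphs $G_a$ satisfy (G1)--(G3), and let $a_1,\dots,a_k,b_1,\dots,b_k\in\{0,1\}^n$. Let $Y,Z,Y',Z'$ be jointly distributed sequences of length $k$ such that always $(Y_i,Z_i)\in G_{a_i}$ and $(Y'_i,Z'_i)\in G_{b_i}$ for all $i$. Put
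\begin{align*}
\Delta&=k+\bigl(7k\ell-H(Y,Z)\bigr)+H(Y|Y')+H(Y'|Y)+H(Z|Z')+H(Z'|Z),\\
J&=\bigl\{j\in[k]\bigm| b_j\notin\{a_1,\dots,a_k\}\bigr\}.
\end{align*}
Then
$$
|J|\cdot\bigl(\ell-2\log(k+1)\bigr)\le c\Delta.
$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th-lower}]
Fix an integer $K\ge\max\{c+4,\ell_0\}$. Let $\ell=Kn$, $m=4\ell$ and
$$
E=\{(a,u,v)\mid (u,v)\in G_a\}.
$$
Thus $\log|E|=n+7\ell$. By~\eqref{eq-total} it suffices to consider the private disclosure.

(1) We may assume that $k\le2^n$ and $\eps\le kn$, since otherwise the bound is trivial. Then $\ell-2\log(k+1)\ge cn$, and the conclusion of Lemma~\ref{l-rigid} gives
\begin{equation}\label{eq-nJ}
n|J|\le\Delta.
\end{equation}

Let $\delta=\eps+\log(kn+2)$. Apply Lemma~\ref{l-typ} to the tuple $(x,y,z,p,q)$, whose complexity is $O(kn)$. We obtain random variables $X,Y,Z,P,Q$ with $(X,Y,Z)\in E^k$, whose entropies equal the corresponding complexities up to $O(\delta)$. We have $H(X)\le kn$ and $H(Y,Z|X)\le7k\ell$. So~\eqref{eq-random} implies
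$$
H(X)\ge kn-O(\delta),\qquad H(Y,Z|X)\ge7k\ell-O(\delta).
$$
Since the transmission is $\eps$-shortest, $H(Y|P,X)=O(\delta)$ and
$$
H(P|X,Y)=H(P|X)+H(Y|P,X)-H(Y|X)=O(\delta).
$$
The same holds for $Z,Q$ in place of $Y,P$.

Let $(X',Y',Z')$ be a copy of $(X,Y,Z)$ over $(P,Q)$. One may think of it as the eavesdropper's guess. Then
$$
H(Y'|Y,X,X')\le H(P|X,Y)+H(Y'|P,X')=O(\delta).
$$
In the same way $H(Y|Y',X,X')$, $H(Z'|Z,X,X')$ and $H(Z|Z',X,X')$ are $O(\delta)$. Put $D=I(Y,Z:X'|X)$, so that
$$
H(Y,Z|X,X')=H(Y,Z|X)-D\ge7k\ell-D-O(\delta).
$$

Let $J$ be the random set of all $j$ such that the letter $X'_j$ does not occur in $X$. For each value of $(X,X')$, apply~\eqref{eq-nJ} to the conditional distribution of $Y,Z,Y',Z'$. Averaging, we get
$$
n\,\E|J|\le k+D+O(\delta).
$$
To describe $X'$ given $X$, we indicate for each $j$ a position of the letter $X'_j$ in $X$, or say that there is none. Then we list the letters $X'_j$ with $j\in J$. Hence
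$$
H(X'|X)\le k\log(k+1)+n\,\E|J|\le k\log(k+1)+k+D+O(\delta).
$$
The quantity $D$ need not be small, but it cancels:
\begin{align*}
H(X|P,Q)&=H(X'|P,Q)=H(X'|P,Q,X,Y,Z)\\
&\le H(X'|X,Y,Z)=H(X'|X)-D\le k\log(k+1)+k+O(\delta).
\end{align*}
Therefore $I(p,q:x)\ge kn-k\log k-O(k+\delta)$, as required.

(2) For a natural $t$, consider the samples in $E^k$ that are not $t$-shuffled. They can be enumerated given $n,k,t$. As $E^k$ is closed under rearrangements of observations, there are at most $2^{1-t}|E|^k$ of them. So each of them has complexity at most $k\log|E|-t+O(\log kn)$; here we use that there are no such samples for $t>\log k!$. By~\eqref{eq-random}, our sample is $(\eps+O(\log kn))$-shuffled. It remains to apply Theorem~\ref{th-upper} and~\eqref{eq-multiset}.
\end{proof}

\subsection{Proofs of the lemmas on graphs}\label{s-lemmas}

\begin{proof}[Proof of Lemma~\ref{l-graphs}]
Choose independent uniformly random functions
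$$
F_a:\{0,1\}^{3\ell}\times\{0,1\}^{3\ell}\to\mathbb F_2^{\ell}.
$$
Write left vertices as $(r,\alpha)$ and right vertices as $(t,\beta)$, with $r,t\in\{0,1\}^{3\ell}$ and $\alpha,\beta\in\mathbb F_2^\ell$. Join them in $G_a$ if $\alpha+\beta=F_a(r,t)$. Then (G1) always holds.

Distinct left vertices $(r,\alpha)$ and $(r',\alpha')$ have no common neighbors if $r=r'$. Otherwise their common neighbors correspond to those $t$ for which $F_a(r,t)+F_a(r',t)=\alpha+\alpha'$. The number of such $t$ is binomial with mean $2^{2\ell}$. The same applies to right vertices. So (G2) fails with probability at most $2^{n+8\ell+1}\exp(-2^{2\ell}/3)$.

We will derive (G3) from the following property.
\begin{quote}
$(*)$ For all $a\ne b$ and all maps $\varphi,\psi:\{0,1\}^{4\ell}\to\{0,1\}^{4\ell}$, at most $2^{6\ell+1}$ edges of $G_b$ belong to the image $\{(\varphi(u),\psi(v))\mid(u,v)\in G_a\}$.
\end{quote}
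Fix $a,b,\varphi,\psi$ and $F_a$. The image consists of at most $2^{7\ell}$ pairs, and each of them belongs to $G_b$ with probability $2^{-\ell}$. Group these pairs by their components $(r,t)$. Different groups depend on different values of $F_b$, and each group contains at most $2^\ell$ edges of $G_b$. By the Chernoff bound and the union bound, $(*)$ fails with probability at most
$$
2^{2n}\cdot2^{8\ell\cdot2^{4\ell}}\cdot\exp(-2^{5\ell}/3).
$$
For large $\ell\ge n$ both failure probabilities are less than $1/2$. So graphs with (G1), (G2) and $(*)$ exist and can be found by exhaustive search.

Now let $Y,Z,Y',Z'$ be as in (G3). Choose all values of $\varphi$ and $\psi$ independently, with $\varphi(u)$ distributed as $Y'$ given $Y=u$, and $\psi(v)$ distributed as $Z'$ given $Z=v$. For arguments of probability zero take any values. For an edge $e\in G_b$, let $w(e)$ be the probability that $e$ belongs to the image of $G_a$. By $(*)$ we have $\sum_e w(e)\le2^{6\ell+1}$. For every possible value $(u,v,u',v')$ of $(Y,Z,Y',Z')$,
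$$
w(u',v')\ge\Pr[Y'=u'|Y=u]\cdot\Pr[Z'=v'|Z=v].
$$
By Gibbs' inequality,
$$
H(Y',Z')\le\log\sum_e w(e)+\E\log\frac1{w(Y',Z')}\le6\ell+1+H(Y'|Y)+H(Z'|Z).\qedhere
$$
\end{proof}

The same union bound is not available for products. A product has $2^{4k\ell}$ vertices on each side, while the whole family is determined by only $2^{O(\ell)}$ random bits. Instead we show that an approximate isomorphism of products must nearly respect the decomposition into coordinates. After that, (G3) can be applied to each coordinate.

\begin{proof}[Proof of Lemma~\ref{l-rigid}]
All constants in this proof are absolute. For numbers, $\approx$ means equality up to $O(\Delta)$. For random variables, $V\sim W$ means that $H(V|W)+H(W|V)=O(\Delta)$. Thus $Y\sim Y'$ and $Z\sim Z'$. Both $H(Y,Z)$ and $H(Y',Z')$ are at least $7k\ell-\Delta$.

Let $A$ be a subset of $[k]$, possibly random and correlated with all other variables. By $Y'_A$ we mean the set $A$ together with the letters $Y'_j$, $j\in A$, and similarly for $Y,Z,Z'$. Note that $H(A)\le k\le\Delta$. For any two random sets $A,B$ we have
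\begin{equation}\label{eq-size}
H(Y'_A,Z'_B)\approx\ell\,\E\bigl(4|A|+4|B|-|A\cap B|\bigr),
\end{equation}
and the same holds for $Y,Z$. Indeed, put $h=\ell(4|A|+4|B|-|A\cap B|)$. By (G1), for fixed $A,B$ the pair $(Y'_A,Z'_B)$ takes at most $2^h$ values. This gives the upper bound $\E h+2k$. Each value extends to at most $2^{7k\ell-h}$ values of $(Y',Z')$. This gives the lower bound $\E h-\Delta$. In particular, $H(Y'_A)\approx4\ell\,\E|A|$.

\medskip
\emph{Step 1: for every fixed $S\subset[k]$ there is a random set $A_S$ with $Y'_{A_S}\sim Y_S$.}

Let $Y''$ be a copy of $Y'$ over $W=(Y_S,Z,Z')$, and put
$$
A=\{j\mid Y'_j=Y''_j\},\qquad\lambda=\E|A|.
$$
By~\eqref{eq-size},
$$
H(Y''|Y',Z')\ge H(Y''|Y',W)=H(Y'|W)\approx H(Y,Z)-H(Y_S,Z)\approx3(k-|S|)\ell.
$$
Hence $H(Y',Y'',Z')\ge(10k-3|S|)\ell-O(\Delta)$.

The vertex $Z'_j$ is a neighbor of both $Y'_j$ and $Y''_j$ in $G_{b_j}$. Using (G1) for $j\in A$ and (G2) for $j\notin A$, we get
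$$
H(Z'|Y',Y'')\le3\ell\lambda+(2\ell+1)(k-\lambda)\le(2k+\lambda)\ell+k.
$$
Therefore $H(Y',Y'')\ge(8k-3|S|-\lambda)\ell-O(\Delta)$. As $H(Y')=H(Y'')\le4k\ell$, it follows that
$$
I(Y':Y'')\le(3|S|+\lambda)\ell+O(\Delta).
$$

The pair $(Y_S,Y'_A)$ has entropy $O(\Delta)$ given $Y'$. It also has entropy $O(\Delta)$ given $Y''$, because $(Y_S,Y'')$ is distributed as $(Y_S,Y')$ and $Y'_A=Y''_A$. So~\eqref{eq-common} and~\eqref{eq-size} give
$$
H(Y_S,Y'_A)\le(3|S|+\lambda)\ell+O(\Delta)\le\tfrac34H(Y_S)+\tfrac14H(Y'_A)+O(\Delta).
$$
In other words, $\frac34H(Y'_A|Y_S)+\frac14H(Y_S|Y'_A)=O(\Delta)$. We take $A_S=A$.

By symmetry there are random sets $B_S$ with $Z'_{B_S}\sim Z_S$. We put all the sets $A_S,B_S$ on one probability space, by choosing them independently given $(Y,Z,Y',Z')$.

\medskip
\emph{Step 2: the map $S\mapsto A_S$ is close to taking preimages under a map of coordinates.}

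We first compare entropies. By~\eqref{eq-size},
\begin{equation}\label{eq-card}
\ell\,\E|A_S|\approx\ell|S|\approx\ell\,\E|B_S|.
\end{equation}
Since $(Y'_{A_S},Z'_{B_S})\sim(Y_S,Z_S)$, formula~\eqref{eq-size} also gives $\ell\,\E|A_S\cap B_S|\approx\ell|S|$. Hence
\begin{equation}\label{eq-AB}
\ell\,\E|A_S\oplus B_S|=O(\Delta).
\end{equation}
For any three sets $R,S,T$, not necessarily distinct, we have $Y'_{A_R\cup A_S\cup A_T}\sim Y_{R\cup S\cup T}$. Therefore
$$
\ell\,\E|A_R\cup A_S\cup A_T|\approx\ell|R\cup S\cup T|.
$$
The size of a symmetric difference can be expressed through sizes of unions:
$$
|R\oplus S\oplus T|=4|R\cup S\cup T|-2\bigl(|R\cup S|+|R\cup T|+|S\cup T|\bigr)+|R|+|S|+|T|.
$$
Apply this identity to $R,S,T$ and to $A_R,A_S,A_T$, with $R=S\oplus T$. We obtain, for all $S,T$,
\begin{equation}\label{eq-lin}
\ell\,\E|A_S\oplus A_T\oplus A_{S\oplus T}|=O(\Delta).
\end{equation}

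Below, $\avg_S$ denotes the average over all subsets $S$ of $[k]$. At each point of the probability space and for each $j$, apply the linearity test to the function of $S$ that indicates whether $j\in A_S$. We get random sets $T_1,\dots,T_k$. Put
$$
L(S)=\{j\mid |S\cap T_j|\text{ is odd}\}.
$$
Summing over $j$ and using~\eqref{eq-lin}, we see that $\ell\avg_T\E|A_T\oplus L(T)|=O(\Delta)$. Since $L$ is linear,
$$
A_S\oplus L(S)=(A_S\oplus A_T\oplus A_{S\oplus T})\oplus\bigl(A_T\oplus L(T)\bigr)\oplus\bigl(A_{S\oplus T}\oplus L(S\oplus T)\bigr).
$$
Averaging over $T$ shows that for \emph{every} $S$
\begin{equation}\label{eq-AL}
\ell\,\E|A_S\oplus L(S)|=O(\Delta).
\end{equation}
Together with~\eqref{eq-card} this gives $\ell\,\E|L(S)|\approx\ell|S|$ for every $S$.

It follows that most sets $T_j$ are singletons. Let $k_0$ be the expected number of $j$ with $T_j=\emptyset$, and $k_2$ the expected number of $j$ with $|T_j|\ge2$. Since $\E|L([k])|\le k-k_0$, we have $\ell k_0=O(\Delta)$. Next, let $S$ contain each element independently with probability $1/4$. For a fixed $T_j$, the probability that $j\in L(S)$ is $(1-2^{-|T_j|})/2$. This equals $1/4$ if $|T_j|=1$ and is at least $3/8$ if $|T_j|\ge2$. Hence
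$$
\ell\Bigl(\frac{k-k_0-k_2}4+\frac{3k_2}8\Bigr)\le\frac{\ell k}4+O(\Delta),
$$
and so $\ell k_2=O(\Delta)$.

Define a random map $\pi:J\to\{0,1,\dots,k\}$ by letting $\pi(j)=i$ if $T_j=\{i\}$, and $\pi(j)=0$ if $T_j$ is not a singleton. We define $\pi$ only on the fixed set $J$ in order to have
$$
H(\pi)\le|J|\log(k+1).
$$
For $S\subset[k]$ put
$$
J(S)=\{j\in J\mid\pi(j)\in S\},\qquad\xi_S=Y'_{J(S)},\qquad\eta_S=Z'_{J(S)},
$$
and let $\gamma=\E|J([k])|$. Then
\begin{equation}\label{eq-gamma}
\ell\gamma\ge\ell(|J|-k_0-k_2)\ge\ell|J|-O(\Delta).
\end{equation}
The variable $\xi_S$ is determined by $Y'_{A_S}$, the set $J(S)$, and the letters $Y'_j$ with $j\in J(S)\setminus A_S$. As $J(S)\subset L(S)$, the expected total length of these letters is $O(\Delta)$ by~\eqref{eq-AL}. By~\eqref{eq-AB}, the same argument applies to $\eta_S$ and $B_S$. So for every $S$
\begin{equation}\label{eq-xi}
H(\xi_S|Y_S)=O(\Delta),\qquad H(\eta_S|Z_S)=O(\Delta).
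\end{equation}

\medskip
\emph{Step 3: comparison of single coordinates.}

Write $\xi_i,\eta_i$ for $\xi_{\{i\}},\eta_{\{i\}}$. Given $\pi$, the variable $\xi_S$ is the same as the tuple of all $\xi_i$ with $i\in S$, and similarly for $\eta_S$. Let $W_S=(\pi,Y_S,Z_S,\xi_S,\eta_S)$. We claim that for $i\notin S$
\begin{equation}\label{eq-one}
H(\xi_i,\eta_i|W_S)\le(6\ell+1)\,\E|J(\{i\})|+H(\xi_i|Y_i,W_S)+H(\eta_i|Z_i,W_S).
\end{equation}
It suffices to check this for each value of $W_S$, and such a value fixes the set $J(\{i\})$. If this set is empty, the left hand side is zero. If it is $\{j\}$, we use (G3) for $G_{a_i}$ and $G_{b_j}$; here $a_i\ne b_j$ because $j\in J$. If it has two or more elements, we use the inequality
$$
H(\xi_i,\eta_i)\le H(Y_i,Z_i)+H(\xi_i|Y_i)+H(\eta_i|Z_i)
$$
and the bound $H(Y_i,Z_i)\le7\ell\le2(6\ell+1)$.

Now sum~\eqref{eq-one} over $i\notin S$ and average over $S$. The first term on the right contributes $(6\ell+1)\gamma/2$. In the second term substitute $R=S\cup\{i\}$. By the chain rule and~\eqref{eq-xi}, its contribution is
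$$
\avg_R\sum_{i\in R}H(\xi_i|Y_i,W_{R\setminus\{i\}})
\le\avg_R\sum_{i\in R}H(\xi_i|\pi,Y_R,\xi_{R\cap[i-1]})
=\avg_R H(\xi_R|\pi,Y_R)=O(\Delta).
$$
The third term contributes $O(\Delta)$ for the same reason.

To bound the left hand side from below, let $\bar S=[k]\setminus S$. By~\eqref{eq-size}, the mutual information of $(Y_S,Z_S)$ and $(Y_{\bar S},Z_{\bar S})$ is $O(\Delta)$. Using~\eqref{eq-xi} for $S$, then~\eqref{eq-xi} for $\bar S$, and finally~\eqref{eq-size}, we get
\begin{align*}
\sum_{i\notin S}H(\xi_i,\eta_i|W_S)\ge H(\xi_{\bar S},\eta_{\bar S}|W_S)
&\ge H(\xi_{\bar S},\eta_{\bar S}|Y_S,Z_S)-H(\pi)-O(\Delta)\\
&\ge H(\xi_{\bar S},\eta_{\bar S})-H(\pi)-O(\Delta)\\
&\ge7\ell\,\E|J(\bar S)|-H(\pi)-O(\Delta).
\end{align*}
The average of $\E|J(\bar S)|$ over $S$ is $\gamma/2$. Altogether,
$$
7\ell\gamma/2-H(\pi)\le(6\ell+1)\gamma/2+O(\Delta).
$$
Since $\gamma\le k\le\Delta$, this means that $\ell\gamma\le2H(\pi)+O(\Delta)$. By~\eqref{eq-gamma},
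$$
\ell|J|\le2|J|\log(k+1)+O(\Delta).\qedhere
$$
\end{proof}

\subsection{The network (f)}

In this network the second receiver does not know $x$ and cannot undo the sorting. It turns out that the analogue of Corollary~\ref{cor} is false.

For a source $(X,Y,Z)$ define
\begin{equation}\label{eq-B}
B=\min\bigl\{I(X:Z|Y,U)\bigm| I(U:Z|X,Y)=0,\ \ I(U:X|Y)\le H(Y|X)\bigr\},
\end{equation}
where $U$ ranges over random variables jointly distributed with $X,Y,Z$. This is a conditional version of the problem of Witsenhausen and Wyner~\cite{ww}, now known as the information bottleneck~\cite{tpb}.

Let $d$ be the number of triples in the alphabet. By Carath\'eodory's theorem, any $U$ can be replaced by a variable with at most $d+3$ values, without changing the distribution of $(X,Y,Z)$ or the entropies $H(X|Y,U)$, $H(Z|Y,U)$, $H(Z|X,Y,U)$. By compactness, the minimum in~\eqref{eq-B} is attained. Compactness also gives the following stability property. If a sequence of sources on this alphabet tends to $(X,Y,Z)$, and the two constraints hold with errors $o(1)$, then the minimized quantity is at least $B-o(1)$.

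\begin{theorem}\label{th-f}
Fix a source $(X,Y,Z)$ and a typical sequence of samples $(x,y,z)$ of sizes $k\to\infty$.

(1) Every sequence of $o(k)$-shortest transmissions in the network (f) satisfies
$$
I(p,q:x)\ge kB-o(k),\qquad C(p,q)\ge k\bigl(H(Y,Z|X)+B\bigr)-o(k).
$$

(2) Some sequence of $o(k)$-shortest transmissions attains both bounds with accuracy $o(k)$.
\end{theorem}

The reduction to one letter in (1) and the covering in (2) are standard for coding with side information~\cite{ak,ck}. The additional step in (2) is a permutation depending on $y$, which makes a description of $x$ usable as a part of a shortest program for $y$.

\begin{proof}
By~\eqref{eq-total}, the claims for the two kinds of disclosure are equivalent.

(1) With accuracy $o(k)$ we have $C(p)=C(y|x)$, $C(p|x,y)=0$ and $C(q|p)\ge C(z|y,p)$. Hence $C(p,q)\ge C(y|x)+C(z|y,p)-o(k)$, and~\eqref{eq-total} gives
\begin{equation}\label{eq-f}
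I(p,q:x)\ge C(z|y,p)-C(z|x,y)-o(k).
\end{equation}

Apply Lemma~\ref{l-typ} to $(x,y,z,p)$. We obtain random variables $\mathbf X,\mathbf Y,\mathbf Z,P$ such that $(\mathbf X,\mathbf Y,\mathbf Z)$ always has the type of $(x,y,z)$. Let $i$ be uniform in $[k]$ and independent of them. The distribution of the $i$th observation $(X_i,Y_i,Z_i)$ is the empirical distribution of our sample, so it tends to the source. Let $U$ consist of $i$, $P$, all $Y_j$ with $j\ne i$, and all $X_j,Z_j$ with $j<i$. By the chain rule,
\begin{align*}
kH(X_i,Z_i|Y_i,U)&=H(\mathbf X,\mathbf Z|\mathbf Y,P)\ge kH(X,Z|Y)-kH(Y|X)-o(k),\\
kH(Z_i|X_i,Y_i,U)&\ge H(\mathbf Z|\mathbf X,\mathbf Y,P)\ge kH(Z|X,Y)-o(k),\\
kH(Z_i|Y_i,U)&\le H(\mathbf Z|\mathbf Y,P)=C(z|y,p)+o(k).
\end{align*}
The first line gives $I(U:X_i|Y_i)\le H(Y|X)+o(1)$. The second gives $I(U:Z_i|X_i,Y_i)=o(1)$. By the stability property, and then by the last two lines,
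$$
kB-o(k)\le kI(X_i:Z_i|Y_i,U)\le C(z|y,p)-C(z|x,y)+o(k).
$$
Together with~\eqref{eq-f} this proves (1).

(2) Let $U$ attain the minimum in~\eqref{eq-B}. By rounding, choose types $\nu_k$ of triples of sequences that extend the type of $(x,y)$ and whose empirical distributions tend to the distribution of $(X,Y,U)$. Let $T$ be the set of all pairs of the same type as $(x,y)$. Let $y^*$ be the sorted sequence $y$, and put $F=\{x'\mid(x',y^*)\in T\}$.

There is a map $f$ on $F$ with $M\le2^{kI(U:X|Y)+o(k)}$ values such that $(x',y^*,f(x'))$ has type $\nu_k$ for all $x'\in F$. Indeed, choose $u$ uniformly among the sequences for which $(y^*,u)$ has the type prescribed by $\nu_k$. By counting types, it suits a given $x'$ with probability $2^{-kI(U:X|Y)-o(k)}$. Since $|F|\le2^{O(k)}$, some collection of $2^{kI(U:X|Y)+o(k)}$ such sequences contains a suitable one for every $x'$. Put $w(u)=|f^{-1}(u)|/|F|$.

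For each rearrangement $y'$ of $y$, choose independently a uniformly random permutation $\sigma_{y'}$ of the positions with $\sigma_{y'}y'=y^*$. For $(x',y')\in T$ put
$$
g(x',y')=f(\sigma_{y'}x').
$$
The sequence $\sigma_{y'}x'$ is uniform in $F$. So $g(x',y')$ has distribution $w$, and for a fixed $x'$ these values are independent for different $y'$.

Every rearrangement $x'$ of $x$ occurs in the same number $N=2^{kH(Y|X)+o(k)}$ of pairs of $T$. Let $R(x',y')$ be the number of $y''$ with $(x',y'')\in T$ and $g(x',y'')=g(x',y')$. Then, summing over the values $u$ of $f$,
$$
\E\frac{R(x',y')}{w(g(x',y'))}=\sum_u\bigl(1+(N-1)w(u)\bigr)\le M+N.
$$
Fix the permutations so that the average of this ratio over $T$ is at most $M+N$. We take the first map $f$ with the least possible $M$ and the first suitable permutations. They are computable from $\nu_k$ and so have complexity $O(\log k)$.

The ratio exceeds $2^t(M+N)$ on at most a fraction $2^{-t}$ of $T$, while $C(x,y)=\log|T|+o(k)$. Also $M+N\le2^{kH(Y|X)+o(k)}$ by the second constraint in~\eqref{eq-B}. Hence for $u=g(x,y)$ we have
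$$
\log R(x,y)+\log\frac1{w(u)}\le kH(Y|X)+o(k).
$$
Let $p$ consist of $u$ and the ordinal number of $y$ among the $R(x,y)$ candidates. Let $q=\sigma_yz$. This is an $O(\log k)$ information transmission. Since $C(u)\le\log(1/w(u))+O(\log k)$, we have $C(p)\le kH(Y|X)+o(k)$. The pair $(y^*,q)$ has the type of $(y,z)$, and $C(y^*)=O(\log k)$. So $C(q)\le kH(Z|Y)+o(k)$ by~\eqref{eq-types}. Thus the transmission is $o(k)$-shortest.

It remains to estimate $C(q|p)$. Put $v=\sigma_y^{-1}u$. The triple $(x,y,v)$ has type $\nu_k$, and $C(v|x,y)=O(\log k)$. By~\eqref{eq-types},
$$
k\hat H(z|x,y,v)\ge C(z|x,y)-O(\log k)=kH(Z|X,Y)-o(k).
$$
Consider any limit point of the empirical distributions of $(x,y,z,v)$. It has the distributions of $(X,Y,Z)$ and $(X,Y,U)$ as marginals, and its last two components are independent given the first two. So it is the distribution of $(X,Y,Z,U)$. As $(y^*,q,u)$ has the type of $(y,z,v)$, we obtain
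$$
C(q|p)\le C(q|y^*,u)+O(\log k)\le kH(Z|Y,U)+o(k).
$$
Finally, $H(Z|Y,U)=H(Z|X,Y)+B$. Therefore $C(p,q)\le k(H(Y,Z|X)+B)+o(k)$.
\end{proof}

If $H(X)\le H(Y)$, then $U=X$ is admissible in~\eqref{eq-B}, so $B=0$ and the gap is $o(k)$. Otherwise the gap can be linear.

\begin{corollary}
Let $X$ consist of two fair bits, and let $Y$ be an independent fair bit. Let $Z$ be obtained from $X$ by erasing the whole letter with probability $1/2$, independently of $X,Y$. For typical samples in the network (f), the minimal private disclosure is $o(k)$. The minimal private disclosure of $o(k)$-shortest transmissions is $k/2+o(k)$.
\end{corollary}
\begin{proof}
The first claim follows from $H(Z|Y)=H(Y,Z|X)=2$. For an admissible $U$, the erasure is independent of $(X,Y,U)$. Hence
$$
I(X:Z|Y,U)=\tfrac12H(X|Y,U)=\tfrac12\bigl(2-I(U:X|Y)\bigr)\ge\tfrac12.
$$
Equality holds when $U$ is the first bit of $X$. Thus $B=1/2$.
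\end{proof}

\section{Open questions}

1) The accuracy of Theorem~\ref{th-lower} is a constant number of bits per observation, so its lower bound says nothing for $k\ge2^n$. Is the bound $C(x^*)$ of Theorem~\ref{th-upper} still of the right order for, say, $k=2^{2n}$ and $O(\log k)$-shortest transmissions?

2) In Theorem~\ref{th-lower} the letters of $y$ and $z$ are longer than those of $x$ by a large constant factor, which we have not tried to optimize. Can this factor be made arbitrarily close to~$1$?

3) In the most general network of~\cite{ver} the receivers know two arbitrary strings $x$ and $w$. Is there a formula like~\eqref{eq-B} for the disclosure of shortest messages in that network, for independent observations from a fixed source?

\end{document}
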